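# A Tail Criterion for Viscosity Iterations with Signed Averages of Nonexpansive Mappings in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

The nonlinear ergodic theorem in Hilbert spaces holds for strongly regular matrices with entries of either sign. We ask how far the same is true of the viscosity iteration of Piri and Vaezi, for matrices obtained by sampling a kernel $k\in L^1[0,1]$ of integral one. We prove that convergence for all nonexpansive mappings with a fixed point, and for all vanishing nonsummable step sizes, forces $\int_t^1k\ge0$ for every $t$. This condition is also sufficient on an open set of kernels that contains all nonnegative kernels and some with arbitrarily large negative part. On that set, affine mappings need no such condition. The main step is an infinite-dimensional example in which, for small step sizes, the iterates grow like a power of $n$.

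## 1. Introduction

Throughout, $H$ is a real Hilbert space and $T:H\to H$ is nonexpansive, with nonempty fixed point set $\mathrm{Fix}(T)$. Halpern [1] proposed the iteration
$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n,\qquad \alpha_n\in(0,1). \tag{1.1}$$
Wittmann [2] proved its strong convergence under the conditions

(C₁) $\alpha_n\to0$,

(C₂) $\sum_n\alpha_n=\infty$,

together with $\sum_n|\alpha_{n+1}-\alpha_n|<\infty$. Moudafi [3] replaced $u$ by a contraction, and Marino and Xu [4] added a strongly positive operator.

Shimizu and Takahashi [5] found that (C₁) and (C₂) suffice when $T$ is replaced by its Cesàro means. This was carried over to means on semigroups in [6, 7]. Piri and Vaezi [8] combined the two lines of work in the scheme
$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nF)T_{\mu_n}x_n. \tag{1.2}$$
Here $F$ is $\delta$-strongly accretive and $\lambda$-strictly pseudocontractive, with $\delta,\lambda\in(0,1)$ and $\delta+\lambda>1$. The mapping $f$ is a contraction with coefficient $\alpha$, and
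$$0<\gamma\alpha<\tau:=1-\sqrt{(1-\delta)/\lambda}.$$
They showed that for left regular means $\mu_n$, conditions (C₁) and (C₂) give strong convergence to the solution $x^*\in C$ of
$$\langle(F-\gamma f)x^*,x-x^*\rangle\ge0,\qquad x\in C, \tag{1.3}$$
where $C$ is the set of common fixed points. Later extensions, such as [9], also work with means, and hence with nonnegative weights.

The last corollary of [8] asserts the convergence of
$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nF)\sum_mq_{n,m}T^mx_n \tag{1.4}$$
for a strongly regular matrix $\{q_{n,m}\}$. Its proof treats the rows as means. Strong regularity in the sense of Lorentz [10], however, allows negative entries. These do no harm in the linear mean ergodic theorem ([11]; see [12] for a recent use), nor in the nonlinear ergodic theorems of Bruck [13], Reich [14], and Hirano, Kido, and Takahashi [15]. We know of no earlier result that decides which signed weights are allowed in (1.4).

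We study this question for the signed analogues of the Cesàro matrix. A *kernel* is a real function $k\in L^1[0,1]$ with $\int_0^1k=1$. Extend it by zero and put
$$k_{n,m}=\int_{m/(n+1)}^{(m+1)/(n+1)}k(t)\,dt. \tag{1.5}$$
The rows have sum one and $\ell^1$-norm at most $\|k\|_1$. By continuity of translation in $L^1$,
$$|k_{n,0}|+\sum_m|k_{n,m+1}-k_{n,m}|\to0, \tag{1.6}$$
so the matrix is strongly regular. The kernel $k=1$ gives the Cesàro matrix.

Call $k$ *admissible* if (1.4), with $q_{n,m}=k_{n,m}$, converges strongly to $x^*$ for all $H,T,F,f,\gamma$ as above, all $x_0$, and all $\{\alpha_n\}$ satisfying (C₁) and (C₂). We prove that every admissible kernel satisfies
$$\int_t^1k(s)\,ds\ge0\qquad(0\le t\le1). \tag{1.7}$$
We also prove the converse on an open set $\mathcal U$ of kernels, which contains every nonnegative kernel and every kernel with $\|k-1\|_1\le1/20$.

On $\mathcal U$, convergence for affine $T$ holds whether or not (1.7) does, so the obstruction is a nonlinear one. It depends on where the negative weights lie. An arbitrarily small negative part can destroy convergence, while some admissible kernels have arbitrarily large negative part. In particular, [8, Corollary 4.4] fails for general strongly regular matrices in the sense of Lorentz, but it extends well beyond nonnegative ones.

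Our counterexample prescribes orbits first and extends the operator afterwards. This device goes back to Genel and Lindenstrauss [16]; see [17] for a recent counterexample concerning Cesàro means. The use of the variance of an orbit in Lemma 2.6 comes from proofs of Baillon's ergodic theorem [18]. The subsequence argument in Lemma 2.5 is of the kind used in [19].

## 2. Preliminaries

We keep the above assumptions on $F$, $f$, and $\gamma$. They allow Halpern's choice $F=I$, $\gamma f\equiv u$. By [8, Lemma 2.7], $I-tF$ is $(1-t\tau)$-Lipschitz for $0<t<1$. In particular, $F$ is Lipschitz.

**Lemma 2.1** (see [20]). *If $z_n\rightharpoonup z$ and $z_n-Tz_n\to0$, then $Tz=z$.*

**Lemma 2.2** (see [21]). *Let $\Phi_n\ge0$ and $\Phi_{n+1}\le(1-t_n)\Phi_n+t_nb_n$, where $t_n\in(0,1)$, $\sum t_n=\infty$, and $\limsup b_n\le0$. Then $\Phi_n\to0$.*

**Lemma 2.3** (see [22]). *If $A$ is a linear operator on $H$ with $\|A\|\le1$ and $q$ is a real polynomial, then $\|q(A)\|\le\max_{|z|=1}|q(z)|$.*

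**Lemma 2.4** (see [23, Chapters II and III]). *Let $\Gamma\subset H\times H$ be a nonempty set of pairs $(z,v)$ with $\sup\|v\|<\infty$, and suppose that $\langle\bar z-z,\bar v-v\rangle\le0$ for any two of them. Then there is a strongly continuous nonexpansive semigroup $\{T_t\}_{t\ge0}$ on $H$, with $T_0=I$, such that $z(t)=T_tz(0)$ for every $C^1$ curve with $(z(t),z'(t))\in\Gamma$ throughout.*

Indeed, the monotone operator $\{(-v,z)\}$ has a maximal monotone extension whose domain lies in the closed convex hull of the original domain. Having bounded domain, this extension is surjective. Its inverse is therefore defined on all of $H$, and it generates the semigroup.

Signed averages need not be nonexpansive. The next lemma allows them to increase the distance to $x^*$, provided that an auxiliary quantity decreases.

**Lemma 2.5.** *Let $C$ be closed and convex, let $x^*\in C$ solve (1.3), and assume (C₁) and (C₂). Let $x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nF)y_n$. Suppose that there are $E_n\ge0$, $r\in(0,1)$, and $L\ge0$ such that, for all large $n$,*
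$$\|y_n-x^*\|^2+E_{n+1}\le\|x_n-x^*\|^2+rE_n+L\|x_{n+1}-y_n\|^2. \tag{2.1}$$
*Then $\{x_n\}$ and $\{y_n\}$ are bounded. If, moreover, $E_{n_j}\to0$ and $y_{n_j}\rightharpoonup z$ always imply $z\in C$, then $x_n\to x^*$.*

*Proof.* Fix $r'\in(r,1)$ and put
$$\Phi_n=\|x_n-x^*\|^2+r'E_n,\qquad u=\gamma f(x^*)-Fx^*,\qquad\sigma=\tau-\gamma\alpha.$$
Since $f$ and $F$ are Lipschitz,
$$\|x_{n+1}-y_n\|=O\big(\alpha_n(1+\|x_n-x^*\|+\|y_n-x^*\|)\big).$$
Together with (2.1) and (C₁), this gives
$$\|y_n-x^*\|^2=O(1+\Phi_n),\qquad\|x_{n+1}-y_n\|^2=O\big(\alpha_n^2(1+\Phi_n)\big). \tag{2.2}$$
Also,
$$\|x_{n+1}-x^*-\alpha_nu\|\le(1-\tau\alpha_n)\|y_n-x^*\|+\gamma\alpha\alpha_n\|x_n-x^*\|.$$
We square this, using convexity, and apply $\|x\|^2\le\|x-y\|^2+2\langle y,x\rangle$. Once $r'\le1-\tau\alpha_n$, we obtain
$$\begin{aligned}\Phi_{n+1}&\le(1-\tau\alpha_n)\big(\|y_n-x^*\|^2+E_{n+1}\big)+\gamma\alpha\alpha_n\|x_n-x^*\|^2+2\alpha_n\langle u,x_{n+1}-x^*\rangle\\&\le(1-\sigma\alpha_n)\|x_n-x^*\|^2+rE_n+2\alpha_n\langle u,y_n-x^*\rangle+O\big(\alpha_n^2(1+\Phi_n)\big).\end{aligned}$$
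Hence, for some constant $L'$ and all large $n$,
$$\Phi_{n+1}\le\Big(1-\frac{\sigma\alpha_n}2\Big)\Phi_n+\alpha_nb_n,\qquad b_n=2\langle u,y_n-x^*\rangle+L'\alpha_n-\frac{(r'-r)E_n}{2\alpha_n}. \tag{2.3}$$
By (2.2), $b_n\le\sigma\Phi_n/4+O(1)$. Thus $\{\Phi_n\}$, $\{x_n\}$, and $\{y_n\}$ are bounded.

Suppose that $b_n\ge\epsilon>0$ along a subsequence. Then $E_n=O(\alpha_n)\to0$ along it, and a further subsequence satisfies $y_n\rightharpoonup z\in C$. This gives $2\langle u,z-x^*\rangle\ge\epsilon$, contrary to (1.3). So $\limsup b_n\le0$, and Lemma 2.2 applies to (2.3). □

We use the notation (1.5) for every function in $L^1[0,1]$. Given a nonnegative kernel $p$, a point $x$, and an index $n$, put
$$z=\sum_mp_{n,m}T^mx,\qquad V=\sum_mp_{n,m}\|T^mx-z\|^2,\qquad D=\max_{m\le n}\|T^mx-x\|. \tag{2.4}$$
By nonexpansiveness, $D$ is the diameter of $\{x,\dots,T^nx\}$.

**Lemma 2.6.** *For each nonnegative kernel $p$ there is $K_p>0$ such that, for all large $n$ and all $T$ and $x$,*
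$$\max_{l\le n+1}\|T^lz-z\|\le K_p\sqrt V. \tag{2.5}$$
*If $T$ is an isometry, then also $D\le K_p\sqrt V$. For $p=1$ one can take $K_p=\sqrt{33}$.*

*Proof.* For all $m$ and $l$,
$$\|T^lz-z\|\le\|T^mx-z\|+\|T^{m+l}x-z\|. \tag{2.6}$$
Square, multiply by $\min(p_{n,m},p_{n,m+l})$, and sum over $m$. This yields
$$\|T^lz-z\|^2\int_0^1\min\Big\{p(t),p\Big(t+\frac l{n+1}\Big)\Big\}\,dt\le4V.$$
The integral is at least $1/2$ when $l/(n+1)$ is below a positive constant depending on $p$. Since $l\mapsto\|T^lz-z\|$ is subadditive, (2.5) follows.

For $p=1$, the integral is at least $1/2-o(1)$ when $l\le\lceil(n+1)/2\rceil$. This gives the constant $\sqrt{32}+o(1)$. For an isometry, the right side of (2.6) also bounds $\|T^lx-x\|$, and the same argument applies. □

## 3. Divergence and Strong Convergence Theorems

We begin with the main construction.

**Theorem 3.1.** *Let $\nu_n$ be signed measures on $[0,1]$ of total mass one that converge weak\* to $\nu$. Assume that $a:=\int t\,d\nu(t)>0$ and that $\nu([t,1])<0$ for some $t$. Then there is $\kappa\in(0,1)$ with the following property.*

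*Whenever $\alpha_n\in(0,1)$ and $\alpha_n\le\kappa/n$ for all large $n$, there are a strongly continuous nonexpansive semigroup $\{T_t\}$ on a separable Hilbert space, fixing $0$, and a point $x_0$ such that the sequence*
$$x_{n+1}=(1-\alpha_n)\int_0^1T_{nt}x_n\,d\nu_n(t),\qquad n\ge0, \tag{3.1}$$
*satisfies $\|x_n\|/n^\kappa\to1$.*

The orbits in the proof follow multiples of a curve on the unit sphere of $L^2(\mathbb R)$. Each orbit loses norm, but the negative tail cancels the main part of this loss in the average. The motion along the curve slows down, so orbits at different positions approach one another. A small additional component does the same for orbits at nearly the same position.

*Proof.* The norms $\|\nu_n\|$ are bounded, and $a_n:=\int t\,d\nu_n\to a$.

*Step 1: auxiliary functions.* Let $\chi\ge0$ be smooth, even, and supported in $[-1/2,1/2]$, with $\chi'<0$ on $(0,1/2)$ and $\|\chi\|_2=1$. Put
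$$\Xi(s)=\chi(\cdot-s)\in L^2(\mathbb R),\qquad g(d)=\langle\Xi(s+d),\Xi(s)\rangle.$$
Then $\Xi'(s)$ is orthogonal to $\Xi(s)$ and to $\Xi''(s)$. Moreover $g''(0)<0$, $g=0$ on $[1,\infty)$, and
$$g'(d)=\int_0^{1/2}\chi'(y)\big(\chi(y-d)-\chi(y+d)\big)\,dy<0\qquad(0<d<1).$$
Hence there is $c_0\in(0,1]$ such that
$$g'(d)\le-c_0d\quad(0\le d\le1/2),\qquad1-g(d)\ge c_0\quad(d\ge1/2). \tag{3.2}$$

The function $\Theta(t)=\nu([t,1])$ is left continuous, so it is negative on an interval. Its integral is $a$. Choose a smooth $\phi\ge0$ with $\int_0^1\phi\Theta=-a$. For a parameter $M>0$, put $\psi(t)=M\int_0^t(1+\phi)$. Then
$$\psi(0)=0,\qquad\psi'\ge M,\qquad\int\psi\,d\nu=\int_0^1\psi'\Theta=0. \tag{3.3}$$

Since $\nu$ is not the point mass at $a$, some real $\omega$ satisfies $\int e^{i\omega t}d\nu\ne e^{i\omega a}$. We can therefore choose $c\in\mathbb C$ so that
$$w(t)=e^{-t}+ce^{i\omega t}\quad\text{satisfies}\quad\int w\,d\nu=e^{i\omega a}w(0). \tag{3.4}$$

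For a large $n_1$, put $\xi_{n_1}=an_1$, and define recursively
$$\xi_n(t)=(\xi_n^2+2ant)^{1/2},\qquad\sqrt{\xi_{n+1}}=\int\sqrt{\xi_n(t)}\,d\nu_n(t).$$
As long as $\xi_n^2\ge a^2n^2/2$, the integral is positive, and Taylor's formula gives $\xi_{n+1}^2=\xi_n^2+2aa_nn+O(1)$. If $n_1$ is large, the lower bound thus persists by induction. It follows that
$$\xi_n/n\to a,\qquad\xi_{n+1}-\xi_n\to a,\qquad\xi_n'(t)\to1\ \text{ uniformly on }[0,1]. \tag{3.5}$$

We shall fix $M$, then $b>0$, and then $\kappa\in(0,1)$. Constants in $O(\cdot)$ may depend on $M$ and on the objects above, but not on $b$, $\kappa$, or $\{\alpha_n\}$. Estimates are asserted for indices beyond a threshold that may depend on everything. The symbol $o(\cdot)$ refers to indices tending to infinity with the parameters fixed, uniformly in the other variables.

Put
$$h_n=\sqrt{\kappa/n},\qquad s_n(t)=2\sqrt{\kappa a\,\xi_n(t)},\qquad s_n=s_n(0),\qquad v(s)=8\kappa^2a^3s^{-3}.$$
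Direct computation gives
$$s_{n+1}=\int s_n(t)\,d\nu_n,\qquad s_n'(t)=nv(s_n(t))\sim h_n,\qquad-nv'(s_n(t))\sim\frac{3h_n^2}{2a\kappa}. \tag{3.6}$$

*Step 2: the orbits.* In the real Hilbert space $L^2(\mathbb R)\oplus\mathbb C$, define $Z_n=(Y_n,W_n)$ on $[0,1]$ by
$$\begin{aligned}Y_n(t)&=n^\kappa\big[(1-h_n^2\psi(t))\,\Xi(s_n(t))+tG_n\big],\\W_n(t)&=b\,n^\kappa h_n^2e^{i\omega an}\big[w(t)+t\varepsilon_n\big].\end{aligned} \tag{3.7}$$
The corrections $G_n$ and $\varepsilon_n$ do not affect $Z_n(0)$. We choose them so that
$$Z_{n+1}(0)=(1-\alpha_n)\int Z_n(t)\,d\nu_n(t). \tag{3.8}$$
With $\beta_n=(1+1/n)^\kappa/(1-\alpha_n)\in[1,1+3h_n^2]$, this means
$$\begin{aligned}a_nG_n&=\beta_n\Xi(s_{n+1})-\int(1-h_n^2\psi(t))\,\Xi(s_n(t))\,d\nu_n,\\a_n\varepsilon_n&=\frac{n\beta_n}{n+1}e^{i\omega a}w(0)-\int w\,d\nu_n.\end{aligned}$$
By (3.4), $\varepsilon_n\to0$.

Expand $\Xi$ about $s_{n+1}$. The linear term has integral zero by (3.6), so
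$$a_nG_n=\Big(\beta_n-1+h_n^2\!\int\psi\,d\nu_n\Big)\Xi(s_{n+1})-\frac12\Big(\int(s_n(t)-s_{n+1})^2d\nu_n\Big)\Xi''(s_{n+1})+O(h_n^3).$$
Since $\int\psi\,d\nu_n\to0$, we conclude that
$$\|G_n\|\le C_0h_n^2,\qquad\langle G_n,\Xi'(s_n(t))\rangle=O(h_n^3), \tag{3.9}$$
where *$C_0$ is independent of $M$ as well*. Fix $M=(2C_0+2)/c_0$.

Write $\dot Z_n=Z_n'/n$, and likewise for the components. These velocities are uniformly bounded. From (3.7) and (3.9),
$$\langle Z_n(t),\dot Z_n(t)\rangle\le-n^{2\kappa-1}h_n^2\big(M-C_0-o(1)\big)\le-n^{2\kappa-1}h_n^2. \tag{3.10}$$

*Step 3: monotonicity.* We claim that $b$ and $\kappa$ can be chosen so that, for some $n_0$,
$$\langle Z_j(\bar t)-Z_n(t),\dot Z_j(\bar t)-\dot Z_n(t)\rangle\le0\qquad(n,j\ge n_0;\ t,\bar t\in[0,1]). \tag{3.11}$$
Write $s=s_n(t)$, $\bar s=s_j(\bar t)$, and $h=h_n$. By symmetry, assume that $d:=\bar s-s\ge0$.

Suppose first that $d\ge2$. The functions $Y_n(t)$ and $\dot Y_n(t)$ are supported within $1/2+o(1)$ of $s$, and similarly for $j$. Hence the $L^2$ cross terms in (3.11) vanish. Since $W_j\to0$ uniformly,
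$$|\langle W_j(\bar t),\dot W_n(t)\rangle|=o(n^{\kappa-1}h_n^2).$$
The same holds with the indices exchanged. Thus (3.11) follows from (3.10).

From now on let $d\le2$. Since $s\sim2a\sqrt{\kappa n}$, we have $j/n=1+o(1)$. Put
$$\ell=a(j-n)+\bar t-t,\qquad N=|j-n|+|\bar t-t|.$$
Using (3.5), separately for $j=n$ and for $j\ne n$, we get $\xi_j(\bar t)-\xi_n(t)=\ell+o(N)$. Consequently
$$d=h(\ell+o(N))=O(hN),\qquad N^2\le C_1(\ell^2+|\bar t-t|^2), \tag{3.12}$$
where $C_1$ depends only on $a$.

Multiply the left side of (3.11) by $n^{1-2\kappa}$, and write the result as $J_Y+J_W$ according to the two components. Then
$$J_Y=\langle A+\bar P-P,\ B+\bar U-U\rangle,$$
where
$$\begin{aligned}A&=\bar\rho\,\Xi(\bar s)-\rho\,\Xi(s),&B&=\bar\rho\,nv(\bar s)\Xi'(\bar s)-\rho\,nv(s)\Xi'(s),\\\rho&=1-h^2\psi(t),&\bar\rho&=(j/n)^\kappa(1-h_j^2\psi(\bar t)),\\P&=tG_n,&\bar P&=(j/n)^\kappa\,\bar t\,G_j,\\U&=G_n-h^2\psi'(t)\Xi(s),&\bar U&=(j/n)^{\kappa-1}\big(G_j-h_j^2\psi'(\bar t)\Xi(\bar s)\big).\end{aligned}$$
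Because $v$ decreases,
$$\langle A,B\rangle=\rho\bar\rho\,g'(d)\,n\big(v(s)-v(\bar s)\big)\le0. \tag{3.13}$$

Suppose that $1/2\le d\le2$. The terms containing $\bar P-P$ are $o(h^2)$, and so is $J_W$. By (3.2) and (3.9),
$$\langle A,\bar U-U\rangle\le-h^2(1-g(d))\big(\psi'(t)+\psi'(\bar t)\big)+4C_0h^2+o(h^2)\le-4h^2+o(h^2).$$
So (3.11) holds in this case too.

It remains to treat $d\le1/2$. Here we have
$$\begin{gathered}\bar\rho-\rho=O(h^2N),\qquad\|\bar P-P\|+\|\bar U-U\|=O(h^2\min\{1,N\}),\\\langle\bar U-U,\Xi'(s)\rangle=O(h^3N).\end{gathered} \tag{3.14}$$
For $j=n$, these follow from the smoothness of $\psi$ and $\Xi$, the cancellation of $G_n$ in $\bar U-U$, and $\langle\Xi(\bar s),\Xi'(s)\rangle=O(d)$. For $j\ne n$ we have $N\ge1$, and they follow from (3.9), from $(j/n)^\kappa-1=O(h^2|j-n|)$, and from $\|\Xi'(\bar s)-\Xi'(s)\|=O(hN)$.

By (3.6), (3.12), and (3.14), once $h\le\kappa$,
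$$A=\rho d\,\Xi'(s)+O(h^2N+h^2N^2),\qquad\|B\|=O(h^3N+hd+h^2d/\kappa)=O(h^2N).$$
Every term of $J_Y$ other than $\langle A,B\rangle$ is therefore $O(h^4N^2)$. By (3.2), (3.6), and (3.13), $\langle A,B\rangle\le-c_0h^2d^2/(a\kappa)$. Hence
$$J_Y\le h^4\Big(-\frac{c_0}{a\kappa}\ell^2+C_2N^2+o(N^2)\Big), \tag{3.15}$$
with $C_2$ independent of $b$ and $\kappa$.

For the second component, put $\Delta=e^{i\omega aj-\bar t}-e^{i\omega an-t}$. Comparing moduli gives $|\Delta|\ge e^{-1}|\bar t-t|$. Again separating $j=n$ from $j\ne n$, we read off from (3.7) that
$$\begin{aligned}n^{-\kappa}\big(W_j(\bar t)-W_n(t)\big)&=bh^2\big(\Delta+O(|\ell|)+o(N)\big),\\n^{1-\kappa}\big(\dot W_j(\bar t)-\dot W_n(t)\big)&=bh^2\big(-\Delta+O(|\ell|)+o(N)\big).\end{aligned}$$
Young's inequality and $2e^2<15$ now give
$$J_W\le b^2h^4\Big(-\frac{|\bar t-t|^2}{15}+C_3\ell^2+o(N^2)\Big), \tag{3.16}$$
with $C_3$ independent of $b$ and $\kappa$. Choose $b$, and then $\kappa$, so that
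$$\frac{b^2}{15}\ge C_1(C_2+1),\qquad\frac{c_0}{a\kappa}\ge C_3b^2+C_1(C_2+1).$$
By (3.12), (3.15), and (3.16), $J_Y+J_W\le-h^4N^2(1-o(1))\le0$. This proves (3.11).

*Step 4: the initial indices and the extension.* We add a real coordinate. For a large $\zeta_0$, put
$$\zeta_{n+1}=(1-\alpha_n)(\zeta_n-na_n)\quad(n<n_0),\qquad\zeta_{n+1}=(1-\alpha_n)\zeta_n\quad(n\ge n_0).$$
For $n<n_0$, let $z_n=Z_{n_0}(0)\prod_{l=n}^{n_0-1}(1-\alpha_l)^{-1}$. Define curves on $0\le r\le n$ by
$$X_n(r)=(z_n,\zeta_n-r)\quad(n<n_0),\qquad X_n(r)=(Z_n(r/n),\zeta_n)\quad(n\ge n_0).$$
Let $\Gamma$ consist of $(0,0)$ and all pairs $(X_n(r),X_n'(r))$.

We check the hypothesis of Lemma 2.4. Among $(0,0)$ and the curves with index at least $n_0$, it follows from (3.10) and (3.11). Curves with index below $n_0$ have equal velocities.

For $n<n_0$, both $\zeta_{n_0}$ and $\zeta_n-\zeta_{n_0}$ tend to infinity with $\zeta_0$, because $0<\alpha_l<1$. Compare a point of such a curve $X_n$ with the origin, or with a point of a curve of index at least $n_0$. By (3.10), the relevant inner product is at most
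$$\|z_n\|\sup_{j,t}\|\dot Z_j(t)\|-(\zeta_n-n-\zeta_{n_0}).$$
This is negative for large $\zeta_0$.

Lemma 2.4 now gives a semigroup fixing $0$ with $T_rX_n(0)=X_n(r)$. By (3.8) and the definitions of $z_n$ and $\zeta_n$, the points $x_n=X_n(0)$ satisfy (3.1). Finally, $\|Y_n(0)\|=n^\kappa$, and the other components of $x_n$ are bounded. □

**Theorem 3.2.** *Every admissible kernel $k$ satisfies (1.7). It also satisfies $|\hat k(s)|\le1$ for $\operatorname{Re}s\ge0$, where $\hat k(s)=\int_0^1e^{-st}k(t)\,dt$.*

*Proof.* We prove the second assertion first. Suppose that $|\hat k(s_0)|>1$ with $\operatorname{Re}s_0\ge0$. Put $q_n(z)=\sum_mk_{n,m}z^m$, and let $z_N=e^{-s_0/N}$ for $N\in\{4,4^2,\dots\}$. Uniformly for $N\le n\le2N$, we have $q_n(z_N)=\hat k(ns_0/N)+o(1)$. So there is $c\in(0,1)$ such that, for large $N$,
$$|q_n(z_N)|\ge1+c\qquad(N\le n\le(1+c)N).$$

Define polynomials by $u_0=0$ and $u_{n+1}=\alpha_n+(1-\alpha_n)q_nu_n$. We take $\alpha_n=c/(8(n+1))$, except at the indices $N$. There we choose $\alpha_N\in\{1/N,2/N\}$ so that $|u_{N+1}(z_N)|\ge1/(2N)$. This is possible because the two candidate values $u',u''$ satisfy
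$$(1-1/N)u''-(1-2/N)u'=1/N.$$
Conditions (C₁) and (C₂) hold. For large $N$ and $N<n\le(1+c)N$, induction gives
$$|u_{n+1}(z_N)|\ge(1+c/2)|u_n(z_N)|-\frac c{8N}\ge(1+c/4)|u_n(z_N)|.$$

Let $T$ be the diagonal operator with entries $z_N$ on complex $\ell^2$, regarded as a real space. Then $\sup_n\|u_n(T)\|=\infty$. By the uniform boundedness principle, $\{u_n(T)u\}$ is unbounded for some $u$. This is the sequence (1.4) for $F=I$, $\gamma f\equiv u$, and $x_0=0$, contrary to admissibility.

Next, $a=\int_0^1tk(t)\,dt$ must be positive. Otherwise the nonconstant entire function $\hat k$ has an expansion $1+bs^j+O(s^{j+1})$ with $b\ne0$, where either $j\ge2$, or $j=1$ and $b>0$. A small $s$ with $\operatorname{Re}s\ge0$ and $bs^j>0$ would then give $|\hat k(s)|>1$.

Finally, suppose that (1.7) fails. For $n\ge1$, let $\nu_n$ place mass $k_{n,m}$ at $m/n$, and let $\nu_0$ be the point mass at $0$. Then $\nu_n\to k\,dt$ weak\*. Theorem 3.1, with $\alpha_n=\kappa/(n+1)$, gives an unbounded sequence (1.4) for $T=T_1$, $F=I$, and $f=0$. □

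**Theorem 3.3.** *There is a set $\mathcal U$, open in the set of kernels for the $L^1$-norm, such that the following hold for every $k\in\mathcal U$.*

(i) *If $T$ is affine and (C₁), (C₂) hold, then (1.4) with $q_{n,m}=k_{n,m}$ converges strongly to $x^*$.*

(ii) *The kernel $k$ is admissible if and only if it satisfies (1.7).*

*The set $\mathcal U$ contains all nonnegative kernels, all kernels with $\|k-1\|_1\le1/20$, and kernels of arbitrarily large norm that satisfy (1.7).*

*Proof.* Let $p$ be a nonnegative kernel, and let $\eta\in L^1[0,1]$ have integral zero. In the notation (2.4), let $[\eta]_p$ be the infimum of the numbers $\epsilon>0$ such that, for all large $n$ and all $H,T,x$,
$$\Big\|\sum_m\eta_{n,m}T^mx\Big\|\le\epsilon D,\qquad\Big|\sum_m\eta_{n,m}\|T^mx-z\|^2\Big|\le\epsilon D^2. \tag{3.17}$$
This is a seminorm. Splitting $\eta$ into its positive and negative parts shows that $[\eta]_p\le\|\eta\|_1/2$.

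Let $\mathcal U$ consist of the kernels $k$ for which there are $p$ and $\epsilon>[k-p]_p$ with
$$r:=2\epsilon+K_p\theta<1,\qquad\text{where }\theta=\sqrt{\epsilon+\epsilon^2}. \tag{3.18}$$
This set is open and contains every nonnegative kernel. For $p=1$ and $\epsilon=1/40$ we have $r<0.97$. A slightly larger $\epsilon$ therefore shows that $\mathcal U$ contains all kernels with $\|k-1\|_1\le1/20$.

Fix $k,p,\epsilon$ as in (3.18), write $K=K_p$, and put $y=\sum_mk_{n,m}T^mx$. The function $\|\cdot-x^*\|^2-\|\cdot-z\|^2$ is affine. Hence (3.17) gives, for large $n$,
$$\begin{aligned}\|y-x^*\|^2&=\sum_mk_{n,m}\|T^mx-x^*\|^2-\sum_mk_{n,m}\|T^mx-z\|^2+\|y-z\|^2\\&\le\sum_mk_{n,m}\|T^mx-x^*\|^2-V+\theta^2D^2.\end{aligned} \tag{3.19}$$
Below, $y_n,z_n,V_n,D_n$ denote these quantities at $x=x_n$.

(i) Apply (3.19) to a rotation of the plane, with $x^*=0$ and $\|x\|=1$. Lemma 2.6 gives $\theta^2D^2\le V$. Thus the polynomial $q_n(\zeta)=\sum_mk_{n,m}\zeta^m$ has modulus at most one on the unit circle, for all large $n$.

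For affine $T$, Lemma 2.3 now gives $\|y_n-x^*\|\le\|x_n-x^*\|$. This is (2.1) with $E_n=0$. So $\{x_n\}$ is bounded, and $y_n-Ty_n\to0$ by (1.6). Lemmas 2.1 and 2.5 give $x_n\to x^*$.

(ii) Necessity is Theorem 3.2. Assume (1.7). The numbers $\|T^mx-x^*\|^2$ are nonincreasing in $m$, and all tails $\sum_{l\ge m}k_{n,l}$ are nonnegative. Summation by parts in (3.19) gives
$$\|y_n-x^*\|^2\le\|x_n-x^*\|^2-V_n+\theta^2D_n^2. \tag{3.20}$$
By Lemma 2.6 and $\|y_n-z_n\|\le\epsilon D_n$,
$$D_{n+1}\le K\sqrt{V_n}+2\epsilon D_n+2\|x_{n+1}-y_n\|.$$
Multiply by $\theta$ and square, using convexity with the weights $K\theta$, $2\epsilon$, and $1-r$. We obtain
$$\theta^2D_{n+1}^2\le K\theta V_n+2\epsilon\theta^2D_n^2+\frac{4\theta^2}{1-r}\|x_{n+1}-y_n\|^2.$$
Dividing by $K\theta$ and adding (3.20) yields (2.1) with $E_n=\theta D_n^2/K$.

If $E_n\to0$ along a subsequence, then along it $\|x_n-Tx_n\|\le D_n\to0$ and $\|y_n-x_n\|\le\|k\|_1D_n\to0$. Lemmas 2.1 and 2.5 again give $x_n\to x^*$.

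It remains to produce kernels of large norm. For functions $\eta,\phi$ of bounded variation on $[0,1]$, extended by zero, put
$$S_n(\eta,\phi)=\sum_{m,l}\eta_{n,m}\phi_{n,l}\|T^mx-T^lx\|^2.$$
Along each diagonal $l-m=\text{const}$, the squared distances are nonincreasing and lie in $[0,D^2]$. Sum by parts on each diagonal, and pass from Riemann sums to integrals. Uniformly in $T$ and $x$, this gives
$$|S_n(\eta,\phi)|\le\big(\Lambda(\eta,\phi)+o(1)\big)D^2,$$
where
$$\Lambda(\eta,\phi)=\int_0^1\sup_{0\le v\le1}\Big|\int_0^v\big(\eta(t)\phi(t+s)+\phi(t)\eta(t+s)\big)\,dt\Big|\,ds.$$
If $\int\eta=0$ and $p=1$, the left sides in (3.17) equal $|S_n(\eta,\eta)/2|^{1/2}$ and $|S_n(\eta,1)|$.

Take $\eta_j(t)=t\cos(8\pi jt^2)$ on $[0,1/2]$ and zero elsewhere. Then $\int\eta_j=0$ and $\|\eta_j\|_1=1/(4\pi)$. The integrals of $\eta_j$ over intervals are $O(1/j)$, so $\Lambda(\eta_j,1)\to0$.

For fixed $s>0$, the product $\eta_j(t)\eta_j(t+s)$ equals, on its support,
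$$\tfrac12t(t+s)\big[\cos\big(8\pi j(2st+s^2)\big)+\cos\big(8\pi j(t^2+(t+s)^2)\big)\big].$$
Integration by parts shows that its integrals over intervals tend to zero uniformly. By dominated convergence, $\Lambda(\eta_j,\eta_j)\to0$. Hence $[\eta_j]_p\to0$ for $p=1$.

Given $L>0$, the kernel $k=1+L\eta_j$ therefore lies in $\mathcal U$ for large $j$. Its tails are at least $1/2-O(L/j)$ for $t\le1/2$ and equal $1-t$ for $t\ge1/2$, so (1.7) holds. Its norm is at least $L/(4\pi)-1$. □

## 4. Some Applications

**Corollary 4.1.** *For $0\le b\le99/100$, let $k^b$ equal $-1$ on $[b,b+1/100]$ and $101/99$ elsewhere in $[0,1]$. Under (C₁) and (C₂), the corresponding iteration (1.4) converges strongly to $x^*$ for every affine $T$. The kernel $k^b$ is admissible if and only if $b\le99/101$.*

*Proof.* We have $\|k^b-1\|_1=1/25$. Condition (1.7) reduces to $\int_b^1k^b=1-101b/99\ge0$. Apply Theorem 3.3. □

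The rows for $b=99/100$ are those for $b=0$ written backwards. Thus reversing the order of the weights can destroy convergence.

**Corollary 4.2.** *Every nonnegative kernel is an $L^1$-limit of inadmissible kernels for which (1.4) converges strongly to $x^*$ for every affine $T$, under (C₁) and (C₂).*

*Proof.* Replace the kernel by $-1$ on $[1-\epsilon,1]$ and normalize. For small $\epsilon$, the result lies in $\mathcal U$ and violates (1.7). □

The next result is the signed version of [8, Corollary 4.2].

**Corollary 4.3.** *Let $k$ be a kernel with $\|k-1\|_1\le1/20$. Then (1.7) is equivalent to the following statement. For every strongly continuous nonexpansive semigroup with a common fixed point, all $F,f,\gamma,x_0$ as above, all $\{\alpha_n\}$ satisfying (C₁) and (C₂), and every positive increasing sequence $t_n\to\infty$ with $t_n/t_{n+1}\to1$, the iteration*
$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nF)\frac1{t_n}\int_0^{t_n}k(s/t_n)\,T_sx_n\,ds \tag{4.1}$$
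*converges strongly to the solution of (1.3).*

*Proof.* Since $\int_0^1tk(t)\,dt>0$, the necessity of (1.7) follows from Theorem 3.1 with $\nu_n=k\,dt$ and $\alpha_n=\kappa/(n+1)$, after discarding $x_0$.

For sufficiency, take $p=1$ and $\epsilon=1/40$. Define $z_n$ and $V_n$ by integrals over the orbit $t\mapsto T_{t_nt}x_n$, and let $D_n=\sup_{s\le t_n}\|T_sx_n-x_n\|$. Since $t_{n+1}/t_n\to1$, the proof of Lemma 2.6 gives, for large $n$,
$$\sup_{s\le t_{n+1}}\|T_sz_n-z_n\|\le\sqrt{33V_n}.$$
Inequalities (3.17), (3.19), and (3.20) hold with integrals in place of sums, so (2.1) follows as before. If $D_n\to0$ along a subsequence, then $T_sx_n-x_n\to0$ for every $s$, and $y_n-x_n\to0$, along it. Apply Lemmas 2.1 and 2.5. □

**Example 4.4.** For general semigroups, [8, Theorem 3.1] tolerates no fixed amount of negative mass, even when the functionals are exactly left invariant. On $\mathbb R^2$, let $T_1$ be the metric projection onto $C=[0,\infty)\times\{0\}$, and let $T_2x=(\|x\|,0)$. These mappings represent the semigroup $\{1,2\}$ with $st=t$, on which every functional is left invariant.

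For any $c>0$, take
$$T_{\mu_n}=(1+c)T_1-cT_2,\qquad F=I,\qquad\gamma f\equiv(c,1),\qquad\alpha_n=\frac1{n+2}.$$
Then $x_n=(0,1/(n+1))$ solves (1.2) and tends to $0$, whereas $x^*=(c,0)$.

**Remark 4.5.** Some restriction on $k$ is needed in Theorem 3.3(ii). The kernel equal to $-1$ on $[0,1/2]$ and to $3$ on $(1/2,1]$ satisfies (1.7). However, $|\hat k(2\pi i)|=4/\pi>1$, so it is inadmissible by Theorem 3.2. We have not characterized admissibility outside $\mathcal U$. Nor have we decided whether the divergence in Theorem 3.1 can always be realized in finite dimensions, or with step sizes larger than $\kappa/n$.
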